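\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
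\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\brank}{\mathrm{rank}_{\mathrm B}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Op}{O_{\mathrm p}}

\title{The Price of CP Degeneracy for Inference\\ in Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tensor linear regression with a CANDECOMP/PARAFAC (CP) rank constraint, a penalized estimator has squared Frobenius error linear in the side length $p$, however large the CP parameters are. We show that this guarantee cannot be refined to individual entries, even when the rank is correct and the signal is strong. Let the coefficient tensor have order $D$, and let its CP parameters have magnitude at most $n^{\gamma}$, where $n$ is the sample size. For suitable fixed ranks, and away from the thresholds in $\gamma$, the optimal entrywise risks add up to order $p^{\ell}/n$ in the worst case, where $\ell=\min\{D,\lceil 2\gamma\rceil\}$. Beyond the last threshold they are exactly those of unconstrained least squares. The lower bounds come from a construction of independent interest: for every tensor $\bS$ of order at least three, there is a tensor $\bT$ such that $\bT\oplus\bS$ and $\bT$ have the same border rank. A projection estimator gives the matching upper bounds.
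\end{abstract}

\section{Introduction}

Low CP rank is a standard assumption in tensor linear regression \citep{ZLZ13}. The set of tensors of bounded CP rank need not be closed \citep{dSL08}, so the least squares estimator may fail to exist while the CP parameters diverge. \citet{ZWH20} studied this phenomenon, called CP degeneracy, in regression. They restored existence by penalizing the CP parameters, and they proved a Frobenius error bound that is linear in the side length of the tensor. With suitable tuning, their bound does not depend on the size of the CP parameters.

Applications such as neuroimaging also call for statements about individual entries. These are available for incoherent, nearly orthogonal CP factors \citep{CPC23} and for Tucker models with sufficient signal \citep{AZ24,MX24}. It is natural to expect that the bound of \citet{ZWH20} can be refined in the same way once the rank is correctly specified and the signal is strong. \citet{Lopez25} observed numerically that CP estimators move away from the Cram\'er--Rao bound as the rank grows, and pointed to degeneracy and non-identifiability. We know of no earlier lower bound that isolates the effect of degeneracy. This article determines how far such a refinement can go.

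We make three contributions. First, for every $k$ we construct a tensor of border rank exactly $R$ to which an arbitrary tensor of rank $k$ can be added without raising the border rank. Here $R$ is polynomial in $k$ and in the order $D$. Second, we find the exact power at which the CP parameters must diverge for such an addition to be possible. Third, we deduce matching lower and upper bounds for entrywise estimation. The worst-case risk gains one factor of the side length each time the admissible magnitude of the CP parameters passes one of $n^{1/2},n,\ldots,n^{(D-1)/2}$. After the last threshold, the rank constraint gives no worst-case improvement over ordinary least squares.

Section \ref{sec:pre} sets up the notation and the risk. Section \ref{sec:theory} contains the construction and the bounds. All proofs are collected in Section \ref{supp}.

\section{Preliminary}\label{sec:pre}

\subsection{Border rank and signal strength}

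We consider tensors in $\R^{p\times\cdots\times p}$ of order $D\ge3$. For CP parameters $\btheta=(\bbeta_{d,r})$, write
\[
\bA(\btheta)=\sum_{r=1}^R\bbeta_{1,r}\circ\cdots\circ\bbeta_{D,r}
\quad\text{and}\quad
\cM(\btheta)=\sum_{r=1}^R\prod_{d=1}^D\|\bbeta_{d,r}\|,
\]
where $\circ$ is the outer product. The magnitude $\cM$ is the one used by \citet{ZWH20}. The border rank $\brank(\bA)$ is the least $R$ such that $\bA$ is a limit of tensors of rank at most $R$. The mode-$d$ slices of $\bA$ are obtained by fixing its $d$-th index, and they form the rows of the mode-$d$ unfolding. We measure signal strength by
\[
s_R(\bA)=\inf\{\|\bA-\mathbf B\|_F:\rank(\mathbf B)\le R-1\}.
\]
For a matrix this is the $R$-th singular value. The function $s_R$ is 1-Lipschitz, and it is positive exactly when $\brank(\bA)\ge R$.

The direct sum $\bT\oplus\bS$ places two tensors on index sets that are disjoint in every mode. Matrix rank is additive under this operation. Border rank is not, as shown by \citet{Sch81} for $D=3$ and by \citet{CGMZ21} for higher orders. In their examples the second summand still raises the border rank. Landsberg asked whether a rank-one summand always does so (\citealp[Problem 2]{BPR20}; see also \citealp{Li26}). We will treat summands of arbitrary rank and order.

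\subsection{Tensor linear regression and entrywise risk}

The observations follow
\[
y_i=\langle\bA_0,\bX_i\rangle+\epsilon_i,\qquad i=1,\ldots,n.
\]
The next assumption is in force throughout.

\begin{assumption}
The $\bX_i$ are i.i.d.\ with $\E\{\mathrm{vec}(\bX_i)\mathrm{vec}(\bX_i)^\intercal\}=\mathbf I$. The $\epsilon_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the $\bX_i$.
\end{assumption}

Let $\hat\bA$ minimize the squared loss plus a penalty $\lambda g(\btheta)$, such as the ridge penalty. For sub-Gaussian covariates, Theorem 5 of \citet{ZWH20} gives
\begin{equation}\label{eq:zwh}
\|\hat\bA-\bA_0\|_F^2=\Op\Big(\frac{R^D+RDp}{n}+\delta^2+\frac{\lambda G}{n}\Big),
\end{equation}
where $\delta$ is the distance from $\bA_0$ to $\{\bA(\btheta):g(\btheta)\le G\}$. If $\bA_0$ lies in that set and $\lambda\le1/G$, only the first term matters, whatever the value of $G$.

We state our results in terms of a \emph{budget} $\cM(\btheta)\le M_n$. After optimal rescaling of the factors, the ridge penalty lies between $D\cM^{2/D}$ and $DR\cM^{2/D}$. A budget $M_n$ thus corresponds to $G\asymp M_n^{2/D}$. In asymptotic statements, $p$, $D$ and $R$ are fixed and $n\to\infty$.

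\begin{definition}[Local sequences]
Let $\brank(\bT)=R$. A sequence $\bA_n=\bA(\btheta_n)$ is local at $\bT$ if $\|\bA_n-\bT\|_F=O(n^{-1/2})$ and $\cM(\btheta_n)\le M_n$ for all large $n$.
\end{definition}

Along a local sequence, $s_R(\bA_n)\to s_R(\bT)>0$. So for large $n$ the coefficient tensor has rank and border rank exactly $R$, and its signal strength is far above the noise level.

\begin{definition}[Entrywise risk]
The entrywise risk at $\bT$ of an estimator $\hat\bA$ is
\[
\cV(\hat\bA,\bT)=\frac1{\sigma^2}\sum_{\bi\in\{1,\ldots,p\}^D}\ \sup_{B>0}\ \sup_{\{\bA_n\}}\ \limsup_{n\to\infty}\ \E_{\bA_n}\min\big\{n(\hat A_{\bi}-A_{n,\bi})^2,\,B\big\},
\]
where $\{\bA_n\}$ runs over the local sequences at $\bT$. An empty supremum is zero.
\end{definition}

Thus $\cV$ adds up the worst-case risks of the individual entries, whereas \eqref{eq:zwh} controls the worst case of the summed errors. Truncating at $B$ avoids moment conditions and only strengthens the lower bounds. Ordinary least squares has $\cV=p^D$. An estimator is \emph{regular} at $\bT$ if $\sqrt n(\hat\bA-\bA_n)$ has the same limit in law, say $\mathbf W$, along all local sequences. In that case $\cV=\E\|\mathbf W\|_F^2/\sigma^2$, so $\cV$ is also the asymptotic Frobenius risk.

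\section{Examples, theory and limits}\label{sec:theory}

\subsection{Existence of absorbing tensors}

If the rank is overspecified, a spare component can move any single entry freely, and the rank constraint does not help to estimate that entry. The same effect is known for sparse vectors \citep{BHE10}. We show that degeneracy can supply spare components when the rank is correct.

Take a finite set $\Omega$, nonzero real weights $w_r$ for $r\in\Omega$, and finite-dimensional spaces of real polynomials $\cF_1,\ldots,\cF_D$ such that
\begin{equation}\label{eq:orth}
\sum_{r\in\Omega}w_rf_1(r)\cdots f_D(r)=0\qquad\text{for all }f_d\in\cF_d.
\end{equation}
Let $V\subset\Omega$ have $k$ points. Suppose that for each $v\in V$ some $h_v\in\bigcap_d\cF_d$ equals one at $v$ and vanishes on $V\setminus\{v\}$. Put $\Gamma=\Omega\setminus V$ and $R=|\Gamma|$.

Fix $\ell\in\{2,\ldots,D\}$. For $d\le\ell$, let $U_d$ consist of the members of $\cF_d$ that vanish on $V$. For $d>\ell$, let $U_d=\cF_d$. Write $a_d(r)$ for the vector of values at $r$ of a basis of $U_d$. In the first two modes, add $R$ new coordinates, with unit vectors $b_r$ for $r\in\Gamma$. Define
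\begin{equation}\label{eq:T}
\bT_\ell=\sum_{r\in\Gamma}w_r\big\{b_r\circ a_2(r)+a_1(r)\circ b_r\big\}\circ a_3(r)\circ\cdots\circ a_D(r).
\end{equation}
We pad with zeros, so that $p$ can be any integer at least as large as the side lengths of \eqref{eq:T}. Sums of tangent vectors at linearly dependent points are a known source of degenerate tensors \citep{BB15}. The removal of $V$ resembles the puncturing of triorthogonal codes \citep{BH12}.

\begin{lemma}\label{lem:hide}
For arbitrary vectors $x_{d,v}\in\R^p$, let
\begin{equation}\label{eq:S}
\bS=\sum_{v\in V}x_{1,v}\circ\cdots\circ x_{\ell,v}\circ a_{\ell+1}(v)\circ\cdots\circ a_D(v).
\end{equation}
There is a constant $C$, depending on these vectors and on the construction, such that for all $\varepsilon,\eta\in(0,1]$ some $\btheta$ with $R$ components satisfies
\[
\cM(\btheta)\le\frac C\varepsilon
\quad\text{and}\quad
\Big\|\bA(\btheta)-\bT_\ell-\frac{\eta^\ell}{\varepsilon}\bS\Big\|_F\le C(\varepsilon+\eta).
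\]
\end{lemma}

Lemma \ref{lem:hide} is proved in Section \ref{pf:hide}. Taking $\varepsilon=\eta^\ell\to0$ shows that $\brank(\bT_\ell+\bS)\le R$. When $\ell=D$, the tensor $\bS$ is an arbitrary tensor of rank at most $k$. The difficulty is to arrange that $\bT_\ell$ alone needs all $R$ components. We give a small instance first and the general one after it.

\begin{example}\label{ex:cube}
Let $D=3$, $\Omega=\{0,1\}^5$, $w_r=(-1)^{r_1+\cdots+r_5}$, $V=\{0\}$ and $h_0=1$. Let $\cF_1,\cF_2,\cF_3$ be the multilinear polynomials of degree at most $1,1,2$ respectively. Every monomial of $f_1f_2f_3$ misses a variable, so \eqref{eq:orth} holds. Here $k=1$, $R=31$, and any $p\ge36$ is allowed. Both $\bT_2$ and $\bT_3$ have border rank exactly $31$, as shown in Section \ref{pf:cube}.
\end{example}

\begin{example}\label{ex:grid}
Given $D\ge3$ and $k\ge1$, set
\begin{equation}\label{eq:const}
j=D^2k,\quad \tau=8(60j^2)^5,\quad N=8\tau+20j,\quad m=N+2j,\quad q=Dm+1.
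\end{equation}
Let $\Omega=\{0,\ldots,q-1\}^2$, $V=\{(0,0),\ldots,(k-1,0)\}$ and
\[
w_{(x,y)}=(-1)^{x+y}\binom{q-1}{x}\binom{q-1}{y}.
\]
Write $\cP_a$ for the polynomials in $(x,y)$ of degree at most $a$. Take $\cF_d=\cP_m$ for $d<D$ and $\cF_D=\cP_{(D+1)m-1}$. The degrees add up to $2q-3$, so every monomial of $f_1\cdots f_D$ has degree at most $q-2$ in one of the variables. The $(q-1)$-th finite difference in that variable annihilates it, which gives \eqref{eq:orth}. For $h_v$ we take the Lagrange polynomials in $x$. Here $R=q^2-k=O(D^{42}k^{20})$.
\end{example}

\begin{thm}\label{thm:absorb}
In Example \ref{ex:grid}, each of $\bT_2,\ldots,\bT_D$ has border rank exactly $R$, over $\R$ and over $\CC$. In particular,
\[
\brank(\bT_D\oplus\bS)=\brank(\bT_D)
\]
for every tensor $\bS$ of order $D$ with $\brank(\bS)\le k$.
\end{thm}

Section \ref{pf:absorb} contains the proof. The ranks of unfoldings are additive under direct sums, so every unfolding of $\bT_D$ has rank at most $R-k$. When $k=1$, the slices can still determine the limits of the components of a hypothetical approximation with $R-1$ terms. For larger $k$ there are surplus terms, and many components could collapse onto one another. The main step, Lemma \ref{lem:tied}, bounds the size of such a collapse in terms of the surplus alone.

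\subsection{Characterization through the magnitude}

In Lemma \ref{lem:hide}, an addition that is free in more modes uses larger CP parameters. The next result shows that this is necessary at every tensor. Let $\Pi_d$ be the orthogonal projector onto the column space of the mode-$d$ unfolding of $\bT$. For $I\subset\{1,\ldots,D\}$, let $\Pi_I^\perp$ act as $\mathbf I-\Pi_d$ in each mode $d\in I$ and as the identity in the other modes.

\begin{thm}\label{thm:magnitude}
Suppose $\brank(\bT)=R$ and $\Delta=\|\bA(\btheta)-\bT\|_F\le s_R(\bT)/2$. Then, for every nonempty $I$,
\[
\|\Pi_I^\perp\bA(\btheta)\|_F\le\cM(\btheta)\Big\{\frac{2\Delta}{s_R(\bT)}\Big\}^{|I|}.
\]
\end{thm}

The proof is in Section \ref{pf:magnitude}. A perturbation of size $\Delta$ that leaves the column spaces in $\ell$ modes at once therefore requires a magnitude of order at least $\Delta^{1-\ell}$. This power is attained at $\bT_\ell$ when $p>R$. Indeed, in Lemma \ref{lem:hide} take $\bS\ne0$ with the $x_{d,v}$ orthogonal to the column spaces, and let $\varepsilon$ be a small constant multiple of $\eta^{\ell-1}$.

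\subsection{Strategy under a given budget}

Theorem \ref{thm:magnitude} identifies the blocks of the coefficient tensor that are negligible at the scale $n^{-1/2}$, and we can discard them. Let $Q_I$ act as $\mathbf I-\Pi_d$ for $d\in I$ and as $\Pi_d$ for $d\notin I$. Then $Q=\sum_{|I|\le\ell}Q_I$ is an orthogonal projector.

Let $\tilde\bA$ be the unconstrained least squares estimator of minimum norm. Let $\hat\Pi_d$ project onto the left singular vectors of its mode-$d$ unfolding whose singular values exceed $n^{-1/4}$. Form $\hat Q$ from the $\hat\Pi_d$ in the same way as $Q$, and set
\[
\hat\bA^{(\ell)}=\hat Q\tilde\bA.
\]

\begin{thm}\label{thm:upper}
Let $R\ge1$ and $1\le\ell\le D$. If $\ell<D$, assume $M_n=o(n^{\ell/2})$. For every $\bT$ of border rank $R$ and every local sequence at $\bT$, the error $\sqrt n(\hat\bA^{(\ell)}-\bA_n)$ converges in law to $\mathcal N(0,\sigma^2Q)$. Consequently,
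\[
\cV(\hat\bA^{(\ell)},\bT)\le\binom D\ell R^{D-\ell}p^\ell.
\]
\end{thm}

See Section \ref{pf:upper} for the proof. With $\ell=1$, the theorem gives a refinement of \eqref{eq:zwh} that is entrywise, asymptotically normal and linear in $p$. It requires $M_n=o(\sqrt n)$, but no identifiability of the CP parameters.

\subsection{No estimator does better}

We now show that both the powers of $p$ and the thresholds in Theorem \ref{thm:upper} are sharp. To cover $\ell=1$, put $\bT_1=\sum_{r=1}^Re_r\circ\cdots\circ e_r$, where the $e_r$ are standard basis vectors.

\begin{thm}\label{thm:lower}
Consider Example \ref{ex:cube} or \ref{ex:grid}, and let $1\le\ell\le D$. If $M_n/n^{(\ell-1)/2}\to\infty$, then every estimator satisfies $\cV(\hat\bA,\bT_\ell)\ge p^\ell$.
\end{thm}

This is proved in Section \ref{pf:lower}. Theorems \ref{thm:upper} and \ref{thm:lower} combine into the following statement, which Table \ref{tab} displays for $D=3$.

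\begin{corollary}\label{cor}
Let $D$, $R$ and $p$ be as in Example \ref{ex:cube} or \ref{ex:grid}. Let $M_n=n^\gamma$, where $\gamma>0$ and $2\gamma\notin\{1,\ldots,D-1\}$. With $\ell=\min\{D,\lceil2\gamma\rceil\}$,
\[
p^\ell\le\inf_{\hat\bA}\ \sup_{\brank(\bT)=R}\cV(\hat\bA,\bT)\le\binom D\ell R^{D-\ell}p^\ell.
\]
For $\gamma>(D-1)/2$, both bounds equal $p^D$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Optimal worst-case entrywise risk for $D=3$ and $R=31$. In all three regimes, the Frobenius bound \eqref{eq:zwh} is of order $p/n$.}\label{tab}
\medskip
\begin{tabular}{ccc}
\hline
Magnitude budget & Ridge budget & Entrywise risk $\cV$\\
\hline
$1\ll M_n\ll n^{1/2}$ & $1\ll G\ll n^{1/3}$ & order $p$\\
$n^{1/2}\ll M_n\ll n$ & $n^{1/3}\ll G\ll n^{2/3}$ & order $p^2$\\
$M_n\gg n$ & $G\gg n^{2/3}$ & exactly $p^3$\\
\hline
\end{tabular}
\end{table}

In particular, once $M_n\gg\sqrt n$, every estimator that is regular at $\bT_2$ has asymptotic Frobenius risk at least $\sigma^2p^2/n$. No debiasing of the penalized estimator can be regular and keep the rate in \eqref{eq:zwh}.

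When the magnitude is unrestricted, Theorem \ref{thm:absorb} also gives a bound at every sample size. It covers all linear forms of rank at most $k$, such as contrasts between $k$ entries or between the averages over $k$ rectangular regions.

\begin{thm}\label{thm:finite}
Consider Example \ref{ex:cube} or \ref{ex:grid}. Let $\rank(\bH)\le k$, $\|\bH\|_F=1$ and $0<\rho\le s_R(\bT_D)/2$. For every $n$ and every real-valued estimator $\hat\psi$,
\[
\sup_{\rank(\bA)=R,\ \|\bA-\bT_D\|_F<\rho}\E_{\bA}\big(\hat\psi-\langle\bH,\bA\rangle\big)^2\ge\frac{\sigma^2}{n+\pi^2\sigma^2/\rho^2}.
\]
\end{thm}

The proof appears in Section \ref{pf:finite}. For standard Gaussian covariates and $n>p^D+1$, ordinary least squares has risk $\sigma^2/(n-p^D-1)$, so the leading constant is exact. The tensors $\bT_\ell$ may be rescaled, and rotated in each mode, without affecting Theorems \ref{thm:lower} and \ref{thm:finite}. Neither a stronger signal nor a delocalized $\bT_\ell$ removes the obstruction.

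These are worst-case results, and they make no claim about a generic coefficient tensor. We have not optimized the dependence of $R$ on $k$, and we do not know whether $31$ is the smallest rank at which the last row of Table \ref{tab} occurs.

\appendix
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thesubsection}{S.\arabic{section}.\arabic{subsection}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proof details}\label{supp}

\subsection{Proof of Lemma \ref{lem:hide}}\label{pf:hide}

\begin{proof}
Put $\xi_1(r)=-\sum_vh_v(r)x_{1,v}/w_v$. Put $\xi_d(r)=\sum_vh_v(r)x_{d,v}$ for $2\le d\le\ell$, and $\xi_d=0$ for $d>\ell$. The coordinates of $\tilde a_d=a_d+\eta\xi_d$ belong to $\cF_d$. By \eqref{eq:orth}, the tensors $w_r\tilde a_1(r)\circ\cdots\circ\tilde a_D(r)$ sum to zero over $\Omega$. Since $a_d(v)=0$ for $d\le\ell$ and $v\in V$, their sum over $V$ is $-\eta^\ell\bS$. Their sum over $\Gamma$ is therefore $\eta^\ell\bS$. Now take
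\[
\bA(\btheta)=\frac1\varepsilon\sum_{r\in\Gamma}w_r\{\tilde a_1(r)+\varepsilon b_r\}\circ\{\tilde a_2(r)+\varepsilon b_r\}\circ\tilde a_3(r)\circ\cdots\circ\tilde a_D(r).
\]
This has $R$ components and magnitude $O(1/\varepsilon)$. In its expansion, the terms with no factor $b_r$ give $\eta^\ell\bS/\varepsilon$. Those with one such factor give $\bT_\ell+O(\eta)$, and those with two give $O(\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:absorb}}\label{pf:absorb}

We work over $\CC$, since a lower bound on complex border rank also applies to real border rank. Fix $\ell$ and merge modes $3,\ldots,D$ into one mode, which cannot raise the border rank. As $U_1=U_2$, we may use the same basis for both. Write $a_r=a_1(r)=a_2(r)$ and $c_r=\mathrm{vec}\{a_3(r)\circ\cdots\circ a_D(r)\}$. The merged tensor is
\[
\bT=\sum_{r\in\Gamma}w_r(b_r\circ a_r+a_r\circ b_r)\circ c_r.
\]
Let $L$ be the span of its mode-1 slices. By symmetry, $L$ is also the span of its mode-2 slices.

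We use two facts about polynomials on the grid. First, any $a+1$ distinct points impose independent conditions on $\cP_a$, because a product of $a$ affine functions separates one point from the others. Second, for $0\le a\le2q-3$, the restrictions of $\cP_a$ and $\cP_{2q-3-a}$ to $\Omega$ are orthogonal complements under the nondegenerate pairing $\sum_rw_rf(r)g(r)$. Orthogonality was shown in Example \ref{ex:grid}. The restriction of $\cP_a$ has the basis $\{x^\alpha y^\beta:\alpha,\beta<q,\ \alpha+\beta\le a\}$, and the reflection $(\alpha,\beta)\mapsto(q-1-\alpha,q-1-\beta)$ shows that the two dimensions add up to $q^2$.

The first lemma adapts the decoding argument of \citet{WB86}.

\begin{lemma}\label{lem:decode}
Let $a\in\{0,m\}$ and $\varphi:\Omega\to\CC$. Suppose that the form $(f,g)\mapsto\sum_rw_r\varphi(r)f(r)g(r)$ on $\cP_m\times\cP_{2q-3-m-a}$ has rank $\rho\le m$. Then $\varphi$ agrees with some $G\in\cP_a$ at all but at most $\rho$ points of $\Omega$.
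\end{lemma}

\begin{proof}
The left kernel $\mathcal K$ has codimension $\rho$ in $\cP_m$. For $f\in\mathcal K$, the second fact gives $g_f\in\cP_{m+a}$ with $\varphi f=g_f$ on $\Omega$. For $f,f'\in\mathcal K$, the polynomial $fg_{f'}-f'g_f$ vanishes on $\Omega$ and has degree at most $3m<q$, so it is zero. Hence $g_f/f$ is the same rational function for all nonzero $f\in\mathcal K$. Write it as $G/H$ in lowest terms. Then $H$ divides every member of $\mathcal K$.

The multiples of a nonconstant polynomial have codimension at least $m+1$ in $\cP_m$, so we may take $H=1$. Since $\cP_{m-1}$ has codimension $m+1$, some $f\in\mathcal K$ has degree $m$, and thus $G\in\cP_a$. Finally, every point where $\varphi\ne G$ is a common zero of $\mathcal K$. By the first fact there are at most $\rho$ such points.
\end{proof}

\begin{lemma}\label{lem:props}
With the constants in \eqref{eq:const}, the following hold.
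\begin{enumerate}
\item[(a)] Any $N+j$ of the vectors $a_r$, $r\in\Gamma$, are linearly independent. The same is true of the $c_r$.
\item[(b)] $\dim L\ge R-j$, and each matrix in $L$ of rank $\rho\le N$ is a combination of $\rho$ of the matrices $a_r\circ c_r$.
\item[(c)] If the mode-1 unfolding of $\sum_{r\in\Gamma}\lambda_r\,a_r\circ a_r\circ c_r$ has rank $\rho\le N$, then there is a constant $G$ such that $\lambda_r=Gw_r$ at all but $\rho$ points of $\Gamma$.
\item[(d)] For all coefficients $\lambda_r$, the mode-1 unfolding of $\bT-\sum_{r\in\Gamma}\lambda_r\,a_r\circ a_r\circ c_r$ has rank greater than $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any $N+j$ points of $\Gamma$, together with $V$, number at most $m$. They impose independent conditions on $\cP_m$. So the corresponding $a_d(r)$ are independent for every $d$, and the claim follows.

(b) For $d=2,3$, let $W_d$ be the span of the products $f_d\cdots f_D$ with $f_i\in U_i$. Thus $W_2\subset\cP_{2q-3-m}$ and $W_3\subset\cP_{2q-3-2m}$. Put $h=D-d+1$ and $P(x)=x(x-1)\cdots(x-k+1)$. Each $U_i$ contains all multiples of $y$ and of $P$ in $\cF_i$. Hence $W_d$ contains all multiples of $y^h$ and of $P^h$ within its degree bound. Modulo these multiples, the monomials $x^\alpha y^\beta$ with $\alpha<hk$ and $\beta<h$ span. So $W_d$ has codimension at most $(D-1)^2k$. Also $U_1=U_2$ has codimension $k$ in $\cP_m$, and $k+(D-1)^2k\le j$.

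The space $L$ is the direct sum of
\[
L_0=\spn\{a_r\circ c_r:r\in\Gamma\}
\quad\text{and}\quad
L_1=\Big\{\sum_{r\in\Gamma}w_rf(r)\,b_r\circ c_r:f\in U_1\Big\}.
\]
Their dimensions are those of the restrictions of $W_2$ and $U_1$ to $\Gamma$. Both spaces vanish on $V$, so we may restrict to $\Omega$ instead. The second fact then gives $\dim L\ge q^2-j\ge R-j$.

A nonzero $f\in U_1$ has at most $mq$ zeros on $\Omega$, so it is nonzero at more than $N$ points of $\Gamma$. By (a), a matrix with a nonzero component in $L_1$ has rank greater than $N$. A matrix in $L$ of rank $\rho\le N$ thus has the form $\sum_{r\in\Gamma}w_r\varphi(r)a_r\circ c_r$. Extend $\varphi$ by zero to $\Omega$. The form in Lemma \ref{lem:decode}, with $a=m$, has rank $\rho$ on $U_2\times W_3$. Its full rank is therefore at most $N+j\le m$. We obtain $G\in\cP_m$ such that $\varphi-G$ has at most $N+j$ nonzero values. By \eqref{eq:orth}, and because $a_2(v)=0$ on $V$, replacing $\varphi$ by $\varphi-G$ does not change the matrix. By (a), the number of remaining nonzero terms equals $\rho$.

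(c) Put $\varphi(r)=\lambda_r/w_r$ on $\Gamma$, and repeat the last argument on $U_1\times W_2$ with $a=0$.

(d) The slices indexed by the coordinates $b_r$ are $w_ra_r\circ c_r$, and any $N+1$ of them are independent by (a).
\end{proof}

In the next two lemmas, a \emph{diagonal space} is a space $\cD=\spn\{\beta_i\circ\gamma_i\}$ in which the $\beta_i$ are linearly independent and so are the $\gamma_i$.

\begin{lemma}\label{lem:rankone}
Let $Y$ be a set of rank-one matrices outside a diagonal space $\cD$. If $\spn(Y)$ has dimension $h$ modulo $\cD$, then $\dim\spn(Y)\le5h$.
\end{lemma}

\begin{proof}
Choose $y_1,\ldots,y_h\in Y$ that form a basis modulo $\cD$. Let $B_0$ and $C_0$ be the sums of their column spaces and of their row spaces. Consider the vectors in $B_0$ that are combinations of at most two $\beta_i$, and let $I$ be the set of indices occurring in them. Their span has a basis of at most $h$ such vectors, so $|I|\le2h$. Put
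\[
B_1=B_0+\spn\{\beta_i:i\in I\},\qquad C_1=C_0+\spn\{\gamma_i:i\in I\}.
\]
The set $I'=\{i:\beta_i\in B_1\text{ or }\gamma_i\in C_1\}$ contains $I$ and has at most $|I|+2h\le4h$ members.

Write $y\in Y$ as $\sum_l\mu_ly_l+\sum_i\lambda_i\beta_i\circ\gamma_i$. Each $\beta_i$ with $\lambda_i\ne0$ lies in the sum of $B_0$ and the column space of $y$. Any two of these vectors are dependent modulo $B_0$, so at most one index $i\notin I$ has $\lambda_i\ne0$. Suppose that this index lies outside $I'$. Then $y=y'+\lambda_i\beta_i\circ\gamma_i$ with $y'\in B_1\otimes C_1$, $\beta_i\notin B_1$ and $\gamma_i\notin C_1$. It follows that $\rank(y)=\rank(y')+1$. Thus $y'=0$ and $y\in\cD$, a contradiction. So $Y$ lies in the span of the $y_l$ and the $\beta_i\circ\gamma_i$ with $i\in I'$.
\end{proof}

The following lemma is the main step. Its bound does not depend on the number $\nu$ of terms. The change of bases in the proof is a case of unrestriction \citep{JJ26}, an idea that those authors credit to Buczy\'nski. The limit algebra is a variant of the one in \citet{JLP24}. Step 3 uses the maximal rank argument of \citet{Fla62}, in the manner of \citet{BCLSZ24}.

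\begin{lemma}\label{lem:tied}
For $t=1,2,\ldots$, let $v_{s,t}$ and $z_{s,t}$, $s=1,\ldots,\nu$, be unit vectors such that the $\nu$ matrices $v_{s,t}\circ z_{s,t}$ are linearly independent. Suppose that their span converges to $E$, and that a subspace $F\subset E$ of codimension at most $j$ lies in a diagonal space. Let $\delta_{s,t}$ be the distance from $v_{s,t}\circ z_{s,t}$ to the span of the other $\nu-1$ matrices. Then $\delta_{s,t}\to0$ for at most $\tau=8(60j^2)^5$ values of $s$.
\end{lemma}

\begin{proof}
We pass to subsequences freely.

\emph{Step 1: a limit algebra.} For $x,y\in\CC^\nu$, put $\Psi_t(x,y)=\sum_sx_sy_sz_{s,t}$. Let $B_t\beta=(\beta^\intercal v_{s,t})_s$, so that the linear map $\Psi_t(x,B_t\,\cdot)$ represents the matrix $\sum_sx_sv_{s,t}\circ z_{s,t}$. Choose an invertible $X_t$ such that $x\mapsto\Psi_t(X_tx,B_t\,\cdot)$ is an isometry for the Frobenius norm. Then choose an invertible $Y_t$ such that $y\mapsto\Psi_t(X_t\,\cdot,Y_ty)$ is an isometry. This is possible because every $z_{s,t}$ is nonzero.

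The maps $\Phi_t=\Psi_t(X_t\,\cdot,Y_t\,\cdot)$ and $G_t=Y_t^{-1}B_t$ both have Frobenius norm $\sqrt\nu$. Let $\Phi$ and $G$ be their limits. Then $x\mapsto\Phi(x,G\,\cdot)$ is an isometry onto $E$, and $y\mapsto\Phi(\cdot,y)$ is an isometry. In particular, $\Phi$ has trivial kernel in each argument.

Let $u=\dim F\ge\nu-j$. After renumbering, the coefficients of $\beta_1\circ\gamma_1,\ldots,\beta_u\circ\gamma_u$ are coordinates on $F$. Let $x^1,\ldots,x^u\in\CC^\nu$ correspond to the dual basis of $F$. Put $y^i=G\beta_i^*$, where $(\beta_i^*)^\intercal\beta_l=1\{i=l\}$ for all $l$. Then
\begin{equation}\label{eq:unit}
\Phi(x^i,y^l)=1\{i=l\}\,\gamma_i,\qquad i,l\le u.
\end{equation}
The spaces $\cX=\spn\{x^i\}$ and $\cY=\spn\{y^i\}$ have codimension at most $j$. We write $[\,\cdot\,]_i$ for coordinates in these bases.

As $\Lambda$ runs over the diagonal matrices, the pairs $(X_t^{-1}\Lambda X_t,Y_t^{-1}\Lambda Y_t)$ form a commutative unital algebra of dimension $\nu$. Its limit $\cA$ in the Grassmannian is again such an algebra. Every $f=(f_1,f_2)\in\cA$ satisfies
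\begin{equation}\label{eq:adj}
\Phi(f_1x,y)=\Phi(x,f_2y).
\end{equation}
Hence $f_1=0$ if and only if $f_2=0$. Let $\cJ$ be the ideal of nilpotent elements of $\cA$. Steps 2 and 3 use only the trivial kernels, \eqref{eq:unit} and \eqref{eq:adj}, so they apply equally to the two arguments of $\Phi$.

\emph{Step 2: nilpotent elements have small rank.} Fix $f\in\cA$. The spaces $\cX'=\cX\cap f_1^{-1}\cX$ and $\cY'=\cY\cap f_2^{-1}\cY$ have codimension at most $j$ in $\cX$ and $\cY$. By \eqref{eq:unit} and \eqref{eq:adj},
\[
[f_1x]_i[y]_i=[x]_i[f_2y]_i\qquad\text{for }x\in\cX',\ y\in\cY'.
\]
For all but at most $j$ indices $i$, some $y\in\cY'$ has $[y]_i=1$. For these indices, $[f_1x]_i=\lambda_i[x]_i$ on $\cX'$ with a scalar $\lambda_i$. Set $\lambda_i=0$ for the other indices. Define a diagonalizable map $\Theta$ by $\Theta x^i=\lambda_ix^i$ and by $\Theta=0$ on a complement of $\cX$. Then $f_1-\Theta$ sends $\cX'$, of codimension at most $2j$, into a space of dimension at most $j$. So $\rank(f_1-\Theta)\le3j$. If $f_1^e=0$, telescoping gives $\rank(\Theta)=\rank(\Theta^e-f_1^e)\le3je$. Thus
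\begin{equation}\label{eq:nil}
f_1^e=0\quad\Longrightarrow\quad\rank(f_1)\le3j(e+1).
\end{equation}
Now let $f\in\cJ$, and let $e$ be the least exponent with $f_1^e=0$. The map $f_1^{\lceil e/2\rceil}$ has square zero and rank at least $\lfloor e/2\rfloor$. Applying \eqref{eq:nil} to it gives $e\le18j+1$. A second application gives $\rank(f_1)\le\rho:=60j^2$. Likewise $\rank(f_2)\le\rho$.

\emph{Step 3: $\cJ$ has small dimension.} Fix $x\in\CC^\nu$ and consider the subspace $\cJ x=\{f_1x:f\in\cJ\}$. By \eqref{eq:adj}, the map $\Phi(f_1x,\cdot)$ has rank at most $\rho$. By \eqref{eq:unit}, each vector in $\cJ x\cap\cX$ then has at most $\rho$ nonzero coordinates. A subspace with this property has dimension at most $\rho$. Hence $\dim\cJ x\le\rho+j$.

For $i=1,2$, let $Z_i$ be the sum of the images of the $g_i$ with $g\in\cJ$. Choose $f\in\cJ$ with $\rank(f_1)$ maximal. Every $g_1$ maps $\ker f_1$ into the image of $f_1$, since otherwise $f_1+\varepsilon g_1$ would have larger rank for small $\varepsilon\ne0$. So $Z_1$ is spanned by the image of $f_1$ and the spaces $\cJ x$, where $x$ runs over a basis of a complement of $\ker f_1$. This gives $\dim Z_1\le\rho+\rho(\rho+j)\le2\rho^2$. Likewise $\dim Z_2\le2\rho^2$.

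Choose at most $2\rho^2$ elements $f\in\cJ$ such that the images of the $f_1$ span $Z_1$. The common kernel $Z_0$ of the corresponding $f_2$ has codimension at most $2\rho^3$. By \eqref{eq:adj}, $\Phi$ vanishes on $Z_1\times Z_0$. For $g\in\cJ$ and $y\in Z_0$, it follows that $\Phi(x,g_2y)=\Phi(g_1x,y)=0$ for all $x$, so $g_2y=0$. Thus $g\mapsto g_2$ embeds $\cJ$ in the space of linear maps from $\CC^\nu/Z_0$ to $Z_2$. We conclude that $\dim\cJ\le4\rho^5=\tau/2$.

\emph{Step 4: conclusion.} We have $\cA/\cJ\cong\CC^{\nu-\dim\cJ}$. Choose $g\in\cA$ whose image has distinct coordinates. Since $g$ and $g_1$ have the same minimal polynomial, $g_1$ has at least $\nu-\tau/2$ distinct eigenvalues. At least $\nu-\tau$ of them are algebraically simple.

Write $g_1=\lim X_t^{-1}\Lambda_tX_t$ with $\Lambda_t$ diagonal. The spectral projectors of these matrices associated with the simple eigenvalues of $g_1$ converge, so their norms are bounded by some $C$. For large $t$ they have the form $X_t^{-1}e_se_s^\intercal X_t$ with distinct $s$. By the choice of $X_t$, such a projector has the same norm as the map
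\[
\sum_l\mu_l\,v_{l,t}\circ z_{l,t}\mapsto\mu_s\,v_{s,t}\circ z_{s,t},
\]
and this norm is $1/\delta_{s,t}$. So for each large $t$, at least $\nu-\tau$ of the $\delta_{s,t}$ are at least $1/C$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:absorb}]
Lemma \ref{lem:hide}, whose proof also allows complex $x_{d,v}$, gives $\brank(\bT_\ell)\le R$. It also gives $\brank(\bT_D\oplus\bS)\le R$ when $\rank(\bS)\le k$, and hence when $\brank(\bS)\le k$. Since $\bT_D$ is a subtensor of $\bT_D\oplus\bS$, it remains to show that the merged tensor $\bT$ has border rank at least $R$.

Suppose instead that $\bT$ is a limit of combinations of $u_{s,t}\circ v_{s,t}\circ z_{s,t}$, $s\in K_*=\{1,\ldots,R-1\}$, where all factors are unit vectors. After a small perturbation, the $u_{s,t}$ are independent for each $t$, and so are the $v_{s,t}$. Along a subsequence, the factors converge to $u_s,v_s,z_s$, and for every $K\subset K_*$ the limits
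\[
E_K=\lim_t\spn\{u_{s,t}\circ v_{s,t}\circ z_{s,t}:s\in K\},\qquad
E'_K=\lim_t\spn\{v_{s,t}\circ z_{s,t}:s\in K\}
\]
exist. Both have dimension $|K|$. Matrices in $E'_K$, and unfoldings of tensors in $E_K$, have rank at most $|K|$. Moreover, $\bT\in E_{K_*}$ and $L\subset E'_{K_*}$.

We may also assume that, for all $s\in K\subset K_*$, the distance from $v_{s,t}\circ z_{s,t}$ to the span of the matrices indexed by $K\setminus\{s\}$ converges. Call $s$ \emph{tied in $K$} if the limit is zero. A tied index remains tied when $K$ is enlarged. The limits $v_s\circ z_s$ of the untied indices are linearly independent.

Let $|K|\le N$. By Lemma \ref{lem:props}(b), $L$ has codimension at most $j$ in $E'_{K_*}$, so $E'_K\cap L$ has codimension at most $j$ in $E'_K$. The same result shows that $E'_K\cap L$ is covered by the finitely many spans of $|K|$ matrices $a_r\circ c_r$. It therefore lies in one such span $\cD_K\subset L$, which is a diagonal space by Lemma \ref{lem:props}(a). Lemma \ref{lem:tied} now gives
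\begin{equation}\label{eq:few}
\text{if }|K|\le N,\text{ then at most }\tau\text{ indices are tied in }K.
\end{equation}

\emph{Most components converge to distinct points of $\Gamma$.} Suppose that $K$ consists of $\tau+5j+1$ indices with $v_s\circ z_s\notin L$. By \eqref{eq:few}, at least $5j+1$ of these matrices are independent. They lie outside $\cD_K$ and span at most $j$ dimensions modulo $\cD_K$, which contradicts Lemma \ref{lem:rankone}. So $v_s\circ z_s\in L$ with at most $\tau+5j$ exceptions. By symmetry, the same holds for $u_s\circ z_s$.

If $s$ is in neither exceptional set, Lemma \ref{lem:props}(b) shows that $v_s\circ z_s$ and $u_s\circ z_s$ are multiples of some $a_r\circ c_r$ and $a_{r'}\circ c_{r'}$. Then $c_r$ and $c_{r'}$ are proportional, so $r=r'=:r(s)$. Thus $u_s\circ v_s\circ z_s$ is a multiple of $a_{r(s)}\circ a_{r(s)}\circ c_{r(s)}$.

Two indices with the same value of $r(s)$ are tied in every set containing both. If more than $\tau$ indices shared their value with another index, we could choose a set of $\tau+1$ or $\tau+2$ indices that are all tied in it, contrary to \eqref{eq:few}. Hence there is a set $K_0$, with $|K_0|\le3\tau+10j$, outside which $r(s)$ is defined and injective.

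\emph{The remaining components cannot produce $\bT$.} Among the sets $K\supset K_0$ such that $|K\setminus K_0|\le\tau$ and every member of $K\setminus K_0$ is tied in $K$, choose a maximal one. Then $|K|\le4\tau+10j=N/2$. We claim that the tensors $u_s\circ v_s\circ z_s$, $s\notin K$, are linearly independent modulo $E_K$.

Suppose that a combination of them lies in $E_K$, and that the set $K'$ of indices with nonzero coefficients is nonempty. Write the combination as $\sum_r\lambda_r\,a_r\circ a_r\circ c_r$, with $\lambda$ supported on $r(K')$. By Lemma \ref{lem:props}(c), there is a constant $G$ such that $\lambda_r=Gw_r$ with at most $|K|$ exceptions. On the other hand, $\lambda$ vanishes at no fewer than
\[
R-(R-1-|K|)=|K|+1
\]
points of $\Gamma$. Since every $w_r$ is nonzero, $G=0$. Therefore $|K'|\le|K|$ and $|K\cup K'|\le N$.

By the definition of $E_K$, some sequence of combinations of the $u_{s,t}\circ v_{s,t}\circ z_{s,t}$, $s\in K\cup K'$, tends to zero and has fixed nonzero coefficients on $K'$. For $s\in K'$, contract its first mode with the conjugate of $u_{s,t}$. This shows that $s$ is tied in $K\cup K'$. So every member of $(K\cup K')\setminus K_0$ is tied in $K\cup K'$, and by \eqref{eq:few} there are at most $\tau$ of them. This contradicts the maximality of $K$ and proves the claim.

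By the claim, $E_K$ and the tensors $u_s\circ v_s\circ z_s$, $s\notin K$, span $R-1$ dimensions. They therefore span $E_{K_*}$. As $\bT\in E_{K_*}$, some difference $\bT-\sum_r\lambda_r\,a_r\circ a_r\circ c_r$ lies in $E_K$. Its mode-1 unfolding has rank at most $|K|\le N$, which contradicts Lemma \ref{lem:props}(d).
\end{proof}

\subsection{Proof of the result of Example \ref{ex:cube}}\label{pf:cube}

\begin{proof}
Use monomial bases, so that $\bT_3$ is a subtensor of $\bT_2$. By Lemma \ref{lem:hide}, it suffices to show that $\brank(\bT_3)>30$. Here $a_r=r$, and $c_r$ lists the multilinear monomials of degrees one and two. Define $L=L_0\oplus L_1$ as in Lemma \ref{lem:props}. The space $L_0$ consists of the matrices whose $(i,I)$ entry depends only on $I\cup\{i\}$. Thus $\dim L=25+5=30$. A nonzero linear form is nonzero at 16 or more vertices of the cube, and 16 distinct zero-one vectors span at least four dimensions. So every matrix in $L$ of rank at most two lies in $L_0$.

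Let $v\circ z\in L_0$ be nonzero. After permuting the variables and rescaling, we may assume $v_1=1$. For distinct $l,h\ne1$, comparison of entries gives
\[
z_l=z_{1l}=v_lz_1,\qquad z_{lh}=v_lv_hz_1,\qquad v_l^2z_1=v_lz_1.
\]
Hence $z_1\ne0$ and $v_l\in\{0,1\}$, so $v\circ z$ is a multiple of some $a_r\circ c_r$. The same calculation applies over $\CC[\varepsilon]/(\varepsilon^2)$, whose only idempotents are $0$ and $1$. It shows that any tangent vector $v'\circ c_r+a_r\circ z'$ in $L$ is a multiple of $a_r\circ c_r$.

Suppose that $\bT_3$ is a limit of sums of 30 components, and take limits as in Section \ref{pf:absorb}. Then $E'_{K_*}=L$ by dimension, and likewise with the first two modes exchanged. So every normalized component converges to a multiple of some $a_r\circ a_r\circ c_r$. Suppose that two indices $s,s'$ have the same $r$. Since the rank-one matrices form a smooth cone, $E'_{\{s,s'\}}\subset L$ is then a two-dimensional space of tangent vectors at $a_r\circ c_r$, which is impossible. The 30 values of $r$ are thus distinct.

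The 30 multilinear monomials of degrees one to four are independent on $\Gamma$. So, up to scale, the only relation among the 31 tensors $a_r\circ a_r\circ c_r$ has coefficients $w_r$, and any 30 of them are independent. It follows that the 30 limits span $E_{K_*}$, which contains $\bT_3$. This is impossible because $\bT_3$ involves the coordinates $b_r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:magnitude}}\label{pf:magnitude}

\begin{proof}
Write $\bA=\bA(\btheta)=\sum_r\mu_r\,u_{1,r}\circ\cdots\circ u_{D,r}$ with unit vectors $u_{d,r}$ and $\mu_r\ge0$, so that $\sum_r\mu_r=\cM(\btheta)$. Put $\mathbf K_r=u_{2,r}\circ\cdots\circ u_{D,r}$. Let $\mathbf K_r^\perp$ be its component orthogonal to all $\mathbf K_{r'}$ with $r'\ne r$. The tensor $\bA-\mu_ru_{1,r}\circ\mathbf K_r^\perp$ has the form $\sum_{r'\ne r}x_{r'}\circ\mathbf K_{r'}$, so its rank is at most $R-1$. Hence
\[
\mu_r\|\mathbf K_r^\perp\|_F\ge s_R(\bA)\ge s_R(\bT)/2.
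\]
The tensor $\Pi_{\{1\}}^\perp\bA=\Pi_{\{1\}}^\perp(\bA-\bT)$ has norm at most $\Delta$. Contracting it with $\mathbf K_r^\perp/\|\mathbf K_r^\perp\|_F$ gives the vector $\mu_r\|\mathbf K_r^\perp\|_F(\mathbf I-\Pi_1)u_{1,r}$. Therefore $\|(\mathbf I-\Pi_1)u_{1,r}\|\le2\Delta/s_R(\bT)$. The same bound holds in every mode, and the triangle inequality over $r$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\begin{proof}
The sample Gram matrix, divided by $n$, converges to $\mathbf I$. When it is invertible, $\tilde\bA-\bA_n$ depends only on the covariates and the errors. So $\sqrt n(\tilde\bA-\bA_n)$ converges in law to $\mathcal N(0,\sigma^2\mathbf I)$. In particular $\tilde\bA-\bT=\Op(n^{-1/2})$, and the standard perturbation bounds for singular values and subspaces give $\hat\Pi_d-\Pi_d=\Op(n^{-1/2})$. Since $Q\bT=\bT$,
\[
\hat\bA^{(\ell)}-\bA_n=\hat Q(\tilde\bA-\bA_n)-(\mathbf I-\hat Q)\bT-(Q-\hat Q)(\bA_n-\bT)-(\mathbf I-Q)\bA_n.
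\]
The last three terms vanish if $\ell=D$, so let $\ell<D$. The second term is a sum of tensors $\hat Q_I\bT$ with $|I|\ge2$. Each contains two factors $(\mathbf I-\hat\Pi_d)\Pi_d$, so it is $\Op(1/n)$. The third term is also $\Op(1/n)$. By Theorem \ref{thm:magnitude}, the fourth term is $O(M_nn^{-(\ell+1)/2})=o(n^{-1/2})$. This proves the convergence in law.

It follows that $\cV(\hat\bA^{(\ell)},\bT)\le\mathrm{tr}(Q)=\rank(Q)$. The range of $Q$ is the sum of $\binom D\ell$ spaces, each unrestricted in $\ell$ modes and confined to the range of $\Pi_d$ in the others. Since $\rank(\Pi_d)\le R$, each of these spaces has dimension at most $R^{D-\ell}p^\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We use the local asymptotic minimax theorem in the following form \citep[Theorem 3.11.5]{VW96}. Suppose that, for every $t\in\R$,
\[
\log\frac{dP_{n,t}}{dP_{n,0}}=tZ_n-\frac{t^2}{2\sigma^2}+o_{\mathrm p}(1)
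\]
under $P_{n,0}$, where $Z_n$ converges in law to $\mathcal N(0,\sigma^{-2})$. Suppose also that real parameters satisfy $\sqrt n\{\psi_n(t)-\psi_n(0)\}\to ct$. Then, for every estimator $\hat\psi$ and every $B>0$,
\begin{equation}\label{eq:lam}
\sup_{F\subset\R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in F}\ \E_{n,t}\min\big[n\{\hat\psi-\psi_n(t)\}^2,B\big]\ge\E\min(c^2\sigma^2Z^2,B),
\end{equation}
where $Z$ is standard normal.

\begin{proof}
For $\ell\ge2$, fix $v\in V$ and put $u_d=a_d(v)/\|a_d(v)\|$ for $d>\ell$. These are well defined because $h_v\in U_d$. For $\ell=1$, put $u_d=e_1$. Given an entry $\bi=(i_1,\ldots,i_D)$, consider the tensor of unit norm
\[
\bS=e_{i_1}\circ\cdots\circ e_{i_\ell}\circ u_{\ell+1}\circ\cdots\circ u_D.
\]
We first construct, for each $t\in\R$, a local sequence with
\begin{equation}\label{eq:path}
\bA_{n,t}=\bT_\ell+n^{-1/2}t\bS+o(n^{-1/2}).
\end{equation}
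For $\ell=1$, the tensor $\bT_1+n^{-1/2}t\bS$ itself has $R$ components of bounded magnitude. For $\ell\ge2$, the tensor $t\bS$ has the form \eqref{eq:S}. Apply Lemma \ref{lem:hide} to it with
\[
\varepsilon=C/M_n\quad\text{and}\quad\eta=(\varepsilon/\sqrt n)^{1/\ell}.
\]
The magnitude is at most $M_n$. By assumption $\varepsilon=o(n^{-(\ell-1)/2})$, so both $\varepsilon$ and $\eta$ are $o(n^{-1/2})$. This gives \eqref{eq:path}.

Let $P_{n,t}$ be the law of the data under $\bA_{n,t}$. By \eqref{eq:path}, the law of large numbers and the central limit theorem, the Gaussian likelihood has the required expansion with $Z_n=\sigma^{-2}n^{-1/2}\sum_i\epsilon_i\langle\bS,\bX_i\rangle$. Let $\psi_n(t)$ be the entry $\bi$ of $\bA_{n,t}$, so that $c=\prod_{d>\ell}u_{d,i_d}$. A lower limit of maxima over a finite set is at most the largest of the upper limits. Letting $B\to\infty$ in \eqref{eq:lam}, we see that the entry $\bi$ contributes at least $c^2$ to $\cV(\hat\bA,\bT_\ell)$. The $u_d$ are unit vectors, so these contributions sum to $p^\ell$.
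\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{pf:finite}

\begin{proof}
For $|t|<\rho$, Lemma \ref{lem:hide} shows that $\bT_D+t\bH$ is a limit of tensors of rank at most $R$ within distance less than $\rho$ of $\bT_D$. These tensors have rank exactly $R$, because $\rho<s_R(\bT_D)$. By Fatou's lemma, the risk of $\hat\psi$ is lower semicontinuous in $\bA$. The supremum in the theorem is therefore at least the supremum over the segment $\{\bT_D+t\bH:|t|<\rho\}$.

On this segment the target is $\langle\bH,\bT_D\rangle+t$, and the Fisher information for $t$ is $n/\sigma^2$. The prior density $\rho^{-1}\cos^2\{\pi t/(2\rho)\}$ on $(-\rho,\rho)$ has Fisher information $\pi^2/\rho^2$. By the van Trees inequality \citep{GL95}, the Bayes risk is at least the reciprocal of the sum of these two quantities, which is the stated bound.
\end{proof}

\begin{thebibliography}{99}
\small

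\bibitem[Agterberg and Zhang(2024)]{AZ24}
Agterberg, J. and Zhang, A. (2024) Statistical inference for low-rank tensors: heteroskedasticity, subgaussianity, and applications. arXiv:2410.06381.

\bibitem[Ben-Haim and Eldar(2010)]{BHE10}
Ben-Haim, Z. and Eldar, Y. C. (2010) The Cram\'er--Rao bound for estimating a sparse parameter vector. \emph{IEEE Trans. Signal Process.}, \textbf{58}, 3384--3389.

\bibitem[Bravyi and Haah(2012)]{BH12}
Bravyi, S. and Haah, J. (2012) Magic-state distillation with low overhead. \emph{Phys. Rev. A}, \textbf{86}, 052329.

\bibitem[Bri\"et et~al.(2024)]{BCLSZ24}
Bri\"et, J., Christandl, M., Leigh, I., Shpilka, A. and Zuiddam, J. (2024) Discreteness of asymptotic tensor ranks. In \emph{Innovations in Theoretical Computer Science}.

\bibitem[Buczy\'nska and Buczy\'nski(2015)]{BB15}
Buczy\'nska, W. and Buczy\'nski, J. (2015) On differences between the border rank and the smoothable rank of a polynomial. \emph{Glasg. Math. J.}, \textbf{57}, 401--413.

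\bibitem[Buczy\'nski et~al.(2020)]{BPR20}
Buczy\'nski, J., Postinghel, E. and Rupniewski, F. (2020) On Strassen's rank additivity for small three-way tensors. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{41}, 106--133.

\bibitem[Cai et~al.(2023)]{CPC23}
Cai, C., Poor, H. V. and Chen, Y. (2023) Uncertainty quantification for nonconvex tensor completion: confidence intervals, heteroscedasticity and optimality. \emph{IEEE Trans. Inf. Theory}, \textbf{69}, 407--452.

\bibitem[Christandl et~al.(2021)]{CGMZ21}
Christandl, M., Gesmundo, F., Micha{\l}ek, M. and Zuiddam, J. (2021) Border rank non-additivity for higher order tensors. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{42}, 503--527.

\bibitem[de Silva and Lim(2008)]{dSL08}
de Silva, V. and Lim, L.-H. (2008) Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{30}, 1084--1127.

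\bibitem[Flanders(1962)]{Fla62}
Flanders, H. (1962) On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, \textbf{37}, 10--16.

\bibitem[Gill and Levit(1995)]{GL95}
Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, \textbf{1}, 59--79.

\bibitem[Jagie{\l}{\l}a and Jelisiejew(2026)]{JJ26}
Jagie{\l}{\l}a, J. and Jelisiejew, J. (2026) Unrestrictions and concise secant varieties. arXiv:2604.24879.

\bibitem[Jelisiejew et~al.(2024)]{JLP24}
Jelisiejew, J., Landsberg, J. M. and Pal, A. (2024) Concise tensors of minimal border rank. \emph{Math. Ann.}, \textbf{388}, 2473--2517.

\bibitem[Li(2026)]{Li26}
Li, J. (2026) Rank and border rank additivity of complex tensors with a Hankel summand. arXiv:2610.24982.

\bibitem[L\'opez et~al.(2025)]{Lopez25}
L\'opez, O., Prasadan, A., Llosa-Vite, C., Lehoucq, R. B. and Dunlavy, D. M. (2025) Near-efficient and non-asymptotic multiway inference. arXiv:2511.05368.

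\bibitem[Ma and Xia(2024)]{MX24}
Ma, W. and Xia, D. (2024) Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

\bibitem[Sch\"onhage(1981)]{Sch81}
Sch\"onhage, A. (1981) Partial and total matrix multiplication. \emph{SIAM J. Comput.}, \textbf{10}, 434--455.

\bibitem[van der Vaart and Wellner(1996)]{VW96}
van der Vaart, A. W. and Wellner, J. A. (1996) \emph{Weak Convergence and Empirical Processes}. New York: Springer.

\bibitem[Welch and Berlekamp(1986)]{WB86}
Welch, L. R. and Berlekamp, E. R. (1986) Error correction for algebraic block codes. US Patent 4,633,470.

\bibitem[Zhou et~al.(2013)]{ZLZ13}
Zhou, H., Li, L. and Zhu, H. (2013) Tensor regression with applications in neuroimaging data analysis. \emph{J. Am. Statist. Assoc.}, \textbf{108}, 540--552.

\bibitem[Zhou et~al.(2020)]{ZWH20}
Zhou, Y., Wong, R. K. W. and He, K. (2020) CP degeneracy in tensor regression. arXiv:2010.13568.

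\end{thebibliography}

\end{document}
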